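# Learning Relationship-Based Access Control Policies with a Square-Root Query Overhead for Uncertain Patterns

Claude

*Autonomous unpublished manuscript*

A relationship-based access control (ReBAC) policy can be learned as a deterministic finite automaton (DFA) by sending access requests to a system. These observations are unreliable, because a non-permitted relationship pattern may share a request with a permitted one. Iyer and Masoumzadeh showed that, given an exact equivalence oracle, the correct minimal DFA can still be learned. Their cost is that of the L\* algorithm multiplied by $O(\eta)$, where $\eta$ is the number of uncertain patterns.

We reduce this factor in the number of queries to $\sqrt\eta$, up to logarithmic terms. Under the same assumptions, our randomized learner outputs the correct minimal DFA after $\tilde O(\ell n^2N\sqrt{\eta+1})$ expected membership and equivalence queries. Here $\ell$ is the number of labels, $n$ the number of states, and $N$ the maximum pattern length. The expected running time is polynomial in these four parameters. Given the list of patterns in the system and a bound on $\eta$, a variant needs a number of membership queries that is independent of $\eta$. We also bound the total number of access requests for approximate learning, when random tests replace the oracle and each request matches boundedly many patterns. Finally, under a hardness assumption on sparse noisy linear equations, no polynomial-time learner restricted to the two query types can lower the exponent $1/2$.

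CCS Concepts: • **Security and privacy** → **Access control**; • **Theory of computation** → **Query learning**

Additional Key Words and Phrases: Relationship-based access control, black box, model learning, erroneous membership queries

## 1 INTRODUCTION

Auditing an information system requires knowing which accesses it actually grants. When documentation is missing or unreliable, this has to be recovered from the system's own decisions. Each decision costs an interaction with the system, so the number of observations is the main measure of a learning method.

Iyer and Masoumzadeh [12] gave such a method for **relationship-based access control** (**ReBAC**). Their learner builds a **deterministic finite automaton** (**DFA**) from membership and equivalence queries about relationship patterns. A *mapper* answers a membership query by trying one access request that matches the pattern. The answer can be wrong, since another pattern may be the reason that the request is permitted. Their main theorem states that the learner nevertheless finds the correct minimal DFA.

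Each wrong answer may force their learner to start again. With $\eta$ uncertain patterns, their analysis gives $O(\ell n^2N(\eta+1))$ queries for an $n$-state policy over $\ell$ labels with patterns of length at most $N$. The number $\eta$ depends on the data in the system and can be exponential in $N$, even for a small automaton.

We avoid correcting wrong answers one at a time. Our learner keeps a very sparse random sample of the prefixes of its counterexamples, and an independent sample of their suffixes. Its observation table contains only patterns that begin with a sampled prefix and end with a sampled suffix. An uncertain pattern must be hit by both samples to enter the table, so a sampling rate of about $1/(N\sqrt\eta)$ keeps the whole table correct. The table describes only the middle parts of patterns. Their beginnings and ends are learned from counterexamples by online matrix prediction.

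After reviewing earlier work (Section 2) and the model (Section 3), we present the learner (Section 4) and make the following contributions.

- Under the assumptions of [12], we learn the correct minimal DFA with $\tilde O(\ell n^2N\sqrt{\eta+1})$ expected queries, without knowing $n$ or $\eta$ (Theorem 2, Section 5). The notation $\tilde O$ hides a squared logarithm.
- Given the system's pattern list and a bound on $\eta$, we reduce the expected number of membership queries to $O(\ell n^2+n\log(N+1))$ (Theorem 3). This is the bound of Rivest and Schapire [15] for a teacher that never errs.
- We prove an approximate-learning guarantee when random tests replace the equivalence oracle. It counts every access request and depends polynomially on the number of patterns per request (Section 6).
- Under stated hardness assumptions, we show that the exponent $1/2$ is optimal for polynomial-time query learners, and that deterministic ones cannot reach any exponent below $1$ (Section 7).

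The first two results count a call to the exact equivalence oracle as one query, as in the learning-cost assessment of [12]. Our improvement concerns queries. Local computation remains polynomial, but we do not claim to reduce it.

## 2 BACKGROUND AND RELATED WORK

*Policy Mining and Inference.* Mining algorithms, such as that of Bui and Stoller [8], construct a ReBAC policy from authorizations that are already available. The closest work to ours is the active framework of [12], whose termination, correctness, and complexity are established in its Theorems 4 and 5 and Section 9.3. That work also proposes a randomized equivalence oracle, which it evaluates experimentally. A policy can alternatively be viewed as a disjunction of patterns. Winnow [14] then learns it with a number of mistakes that is linear in the number of rules, up to a logarithmic factor.

*Model Learning with Errors.* With a truthful teacher, L\* uses $O(\ell n^2N)$ membership queries and at most $n$ equivalence queries [1]. Rivest and Schapire [15] reduced the former by a binary search on counterexamples, which we reuse. Angluin, Kriķis, Sloan, and Turán [2] showed that DFAs can be learned from maliciously wrong membership answers, at a cost polynomial in the total size of the errors. Bisht, Bshouty, and Khoury [7] extended such results to classes closed under projection. Ron and Rubinfeld [16] studied approximate learning under independent random errors.

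To our knowledge, no earlier polynomial-time DFA learner has a query bound sublinear in the number of arbitrarily placed errors. Our result uses the fact that the set of *possible* errors is fixed before learning starts, which is the case for the mapper.

*Matrix Prediction and Hardness.* Our prediction rule is the matrix exponentiated gradient method [18], with the second-order correction used by Steinhardt and Liang [17]. Hazan, Kale, and Shalev-Shwartz [10] and Herbster, Pasteris, and Pontil [11] showed that such methods learn structured matrices at a cost nearly linear in their side length. Lemma 6 is a standard argument from this literature. A similar square-root threshold appears in tensor completion [5]. Our lower bounds adapt the use of local pseudorandom generators against automata learners by Daniely and Vardi [9]. The new ingredients here are the doubly sampled table and its combination with matrix prediction.

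## 3 LEARNING MODEL: POLICIES AND UNCERTAIN TEACHERS

### 3.1 ReBAC Policies

We follow the model of [12]. A *system graph* has users and resources as vertices, and directed edges labeled from a set $L$ of size $\ell$. A *pattern* is a word over $L$ of length at most $N$, where $N\ge1$. The empty word is $\sigma$. A pattern *matches* a request $\langle u,r\rangle$ if it labels a path from user $u$ to resource $r$. A *policy* $\Phi$ is a set of patterns, called rules. A request is permitted exactly when some rule matches it.

We write $f:L^*\to\{0,1\}$ for the indicator of $\Phi$. The minimal DFA of $\Phi$ has state set $Q$ of size $n$, and $q(w)$ is its state after reading $w$. The *pattern list* $P_\phi$ contains the patterns that match at least one request.

*Definition 1 (Input Properties [12]).* Every rule matches a request that no other rule matches. Every non-rule in $P_\phi$ matches a denied request.

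### 3.2 The Teacher

*Definition 2 (Uncertain Teacher).* A teacher has a fixed set $X$ of $\eta$ *uncertain* patterns and an integer *ambiguity* $b\ge1$.

- A **membership query** on a word $w\notin X$ returns $f(w)$. On $X$ the answer is arbitrary.
- An **equivalence query** submits a DFA that accepts only patterns. The teacher either approves it, returns a non-rule that it accepts, or returns a list of at most $b$ patterns that it rejects, at least one of which is a rule.

The replies may depend on the whole past, including the learner's past random choices. The equivalence oracle is *exact* if $b=1$ and only DFAs for $\Phi$ are approved.

The mapper of [12] answers $0$ outside $P_\phi$. For a pattern in $P_\phi$, it submits one random matching request and stores the decision. It also records that all patterns of a denied request are non-rules, and it records the true value of each counterexample.

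**Lemma 1 (Mapper as an Uncertain Teacher).** *The mapper answers membership queries as in Definition 2, where $X$ consists of the non-rules that match a permitted request and the rules that match no request. Under the input properties there are no rules of the latter kind, and the decisions on all requests determine $\Phi$.*

*Proof.* A rule outside $X$ matches some request, and all requests it matches are permitted. A non-rule outside $X$ matches no permitted request. Both receive the correct answer, and the additional records are correct. Under the input properties, $\Phi$ is exactly the set of patterns in $P_\phi$ that match no denied request. □

Thus complete coverage of the access space provides an exact oracle, and our $\eta$ is the quantity in the complexity bound of [12].

*Example 1 (Many Uncertain Patterns).* Take two labels, and let the rules be the patterns of length $N$ in which the first label occurs an even number of times. Then $n=O(N)$. If every other pattern of length $N$ shares a request with a rule, then $\eta=\Theta(2^N)$. The bound of [12] is $2^NN^{O(1)}$ queries, and ours is $2^{N/2}N^{O(1)}$.

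## 4 LEARNER: INFERRING A DFA FROM A SAMPLED TABLE

The learner makes a sequence of *attempts*, each with fresh random choices. An attempt receives two powers of two, $m\ge16$ and $h\ge1$. Up to constants, these are guesses for $bn$ and for
$$\lambda=(N+1)\sqrt{\eta+1}.$$
Table 1 lists the derived parameters. Within an attempt, the first answer to each membership query is stored and reused.

Table 1. Parameters of an Attempt

| Parameter | Role |
|---|---|
| $K=mh/16$ | Bound on the number of extended prefixes, and of extended suffixes |
| $d=2(m+1)(1+\ell K)$ | Matrix dimension |
| $\omega=\lceil\sqrt m\rceil$, $\theta=1/(16b\omega)$ | Scale and step size |
| $B=1024\,b^2\omega^2\ell\lceil\log_2(2d)\rceil$ | Uses of a prefix or suffix before it is extended |
| $T=BK$ | Maximum number of rounds |
| $p=1/(Bh)$ | Sampling probability per use |

### 4.1 Heads and Tails

The attempt maintains a prefix-closed set $\mathit{Pre}$ and a suffix-closed set $\mathit{Suf}$, both initially $\{\sigma\}$.

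*Definition 3 (Head, Middle, and Tail).* The *head* of a word $w$ is its longest prefix $x$ in $\mathit{Pre}$. The *tail* is the longest suffix $y\in\mathit{Suf}$ of what remains after $x$. Thus $w=xzy$, and $z$ is the *middle*. The word is *short* if $z=\sigma$ and *long* otherwise.

When $x$ has been the head of $B$ long counterexamples, the words $xL$ are added to $\mathit{Pre}$. After that, $x$ is never the head of a long word. Likewise, $Ly$ is added to $\mathit{Suf}$ when $y$ has been the tail of $B$ long counterexamples. Each word is therefore the head of at most $B$ long counterexamples and the tail of at most $B$. Since there are at most $BK$ rounds,
$$|\mathit{Pre}|,\ |\mathit{Suf}|\le1+\ell K.\tag{1}$$

### 4.2 Observation Table

The table has four sets of words, all initially empty: *anchors* $A$, *probes* $Z$, *access words* $S$, and *columns* $D\supseteq Z$. For a word $v$, let $\mathrm{row}(v)$ be the vector of membership answers for $ve$, $e\in D$.

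To *close* the table, we repeatedly add to $S$ a word of $A\cup SL$ whose row differs from all rows of $S$. The rows of $S$ are then distinct, and each $v\in A\cup SL$ has a unique $[v]\in S$ with the same row. Transitions on $S$ are defined by
$$s\circ\sigma=s,\qquad s\circ(zl)=[(s\circ z)l].$$

To *test* an anchor $x$ and a word $z=l_1\cdots l_j$, we compare the answers for $xze$ and $([x]\circ z)e$, for each $e\in Z$. Suppose that they differ for some $e$. Put $s_i=[x]\circ(l_1\cdots l_i)$ and $e_i=l_{i+1}\cdots l_je$. The first and last words of the sequence
$$xe_0,\ s_0e_0,\ s_1e_1,\ \ldots,\ s_je_j$$
have different answers. Binary search finds a word $s_ie_i$ whose answer differs from that of its predecessor. We add $e_i$ to $D$ and close the table.

**Lemma 2 (Effect of a Test, after [15]).** *A test that finds a difference enlarges $S$.*

*Proof.* The predecessor of $s_ie_i$ is $ve_i$, where $v=x$ if $i=0$ and $v=s_{i-1}l_i$ otherwise. In both cases $[v]=s_i$. The new column separates $v$ from $s_i$, and the old columns separate it from the other access words. □

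### 4.3 Constructing the Hypothesis DFA

The attempt maintains a symmetric $d\times d$ matrix $\Gamma$, initially zero. Half of its coordinates are reserved for *head pairs* in $\mathit{Pre}\times(A\cup\{\bot\})$. The other half are reserved for *tail pairs* in $\mathit{Suf}\times(S\cup\{\bot\})$. A pair receives a permanent coordinate when it first exists. We will have $|A|,|S|\le m$, so there are enough coordinates by (1).

For $x\in\mathit{Pre}$, let $A(x)$ be the set of anchors whose row equals $\mathrm{row}(x)$. A word $w=xzy$ defines a graph on the coordinates as follows.

- If $w$ is short, there is one edge, from the head pair $(x,\bot)$ to the tail pair $(y,\bot)$.
- If $w$ is long, there is an edge from $(x,a)$ to $(y,[a]\circ z)$ for each $a\in A(x)$.

Let $Y(w)$ be the symmetric adjacency matrix. The graph is a disjoint union of stars with at most $m$ edges, so the operator norm satisfies $\|Y(w)\|\le\sqrt m$.

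Put $W=\sum_{i=0}^{6T}\Gamma^i/i!$. The *score* of $w$ is the sum of the entries of $W$ over the edges of its graph, each edge counted once. The hypothesis accepts exactly the patterns with positive score.

**Lemma 3 (Size of the Hypothesis).** *A DFA for the hypothesis can be built in time polynomial in $b,\ell,m,h,N$.*

*Proof.* Let $F$ be the set of prefixes of words in $\mathit{Suf}$. Then $|F|\le(N+1)(1+\ell K)$. All anchors $a\in A(x)$ have the same $[a]$, which we call $s_x$. If $A(x)$ is empty, let $s_x$ be a dummy value fixed by all transitions.

Write the input read so far as $xz't$, where $x$ is its head and $t$ is the longest suffix of the remainder that lies in $F$. The DFA stores $x$, $t$, $s_x\circ z'$, and whether $z'$ is empty.

On a label $l$, if $z't=\sigma$ and $xl\in\mathit{Pre}$, the head becomes $xl$. Otherwise the head is unchanged, because $\mathit{Pre}$ is prefix-closed. The new $t$ is then the longest suffix of $tl$ in $F$, because $F$ is prefix-closed. The labels dropped from $tl$ are applied to the stored access word.

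The tail $y$ is the longest suffix of $t$ in $\mathit{Suf}$. Hence the state determines $x$, $y$, whether the middle $z$ is empty, and $s_x\circ z$. These determine the score. There are at most $2(m+1)|\mathit{Pre}||F|$ states, and a product with a length counter restricts the language to patterns. Finally, $W$ is computed exactly by rational arithmetic in polynomial time. □

### 4.4 Processing Counterexamples

Algorithm 1 describes one attempt. It also *aborts* as soon as more than $m$ coins have succeeded in total, or $S$ would exceed $m$ elements.

```
ALGORITHM 1: Attempt(m, h)
 1  for t = 1 to T do
 2      submit the hypothesis; if it is approved, return it
 3      if the reply is an accepted non-rule then w_t ← that pattern, χ_t ← −1
 4      else w_t ← a uniformly random member of the list, χ_t ← +1
 5      Y_t ← Y(w_t);  Γ ← Γ + θ χ_t Y_t − θ² Y_t²
 6      if w_t = xzy is long then
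 7          count this use of x and of y; extend Pre and Suf as in Section 4.1
 8          toss a head coin and a tail coin, independently,
            each succeeding with probability p
 9          if the head coin succeeds then add x to A; close; test x and z
10          if the tail coin succeeds then add y to Z and to D; close
11  return failure
```

Each successful coin adds at most one column, so $|A|,|Z|,|S|,|D|\le m$. The table and the tests therefore use
$$O(\ell m^2+m\log(N+1))\tag{2}$$
membership queries. By (1), the rows of $\mathit{Pre}$ use another $O(\ell m^2h)$. The number of equivalence queries is at most
$$T=O(b^2\ell m^2h\log(\ell mh)).\tag{3}$$

## 5 FORMAL ANALYSIS OF THE LEARNER

We first show that the table is likely to be free of errors. We then show that few counterexamples reveal something missing from the table, and that matrix prediction limits the number of all the others.

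### 5.1 Reliability of the Table

By induction, $S\subseteq AL^*$ and $D\subseteq L^*Z$. Every word queried for the table or for a test therefore lies in $AL^*Z$.

*Definition 4 (Sound Attempt and Dirty Round).* An attempt is *sound* while $AL^*Z\cap X=\emptyset$. A round is *dirty* if its counterexample is long, with head $x$, and $xL^*Z\cap X\ne\emptyset$ at the start of the round.

An attempt that has lost soundness never regains it. While it is sound, the table and the tests receive correct answers. The access words then reach distinct states, so $|S|\le n$.

**Lemma 4 (Reliability).** *If $h\ge3\lambda$, the attempt loses soundness with probability at most $1/9$, and the expected number of dirty rounds is at most $Bh/9$.*

*Proof.* Give every pattern $B$ head coins and $B$ tail coins in advance, all independent. When a pattern serves as a head for the $i$th time, Line 8 reveals its $i$th head coin, and likewise for tails. No coin is used twice, so this does not change the distribution of the execution.

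A given pattern has a successful head coin with probability at most $Bp=1/h$. The same holds for tail coins, independently of all head coins.

The patterns of $X$ have at most $\eta(N+1)^2\le\lambda^2$ factorizations into three words $xzy$. Soundness is lost only if, in one of them, $x$ has a successful head coin and $y$ has a successful tail coin. This has probability at most $\lambda^2/h^2\le1/9$.

The head of a dirty round is the first part of a factorization whose last part has a successful tail coin. The expected number of these factorizations is at most $\lambda^2/h\le h/9$. Each first part is the head of at most $B$ long counterexamples. □

### 5.2 Progress of the Table

Call two states of $Q$ *$Z$-equivalent* if they accept the same words of $Z$.

*Definition 5 (Informative Round).* Consider a round that starts sound and has a long counterexample $xzy$. It is *informative* if one of the following holds at its start.

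1. No anchor $a$ has $q(a)=q(x)$.
2. Some anchor $a$ has $q(a)=q(x)$, and $q(xz)$ is not $Z$-equivalent to $q([a]\circ z)$.
3. There are two $Z$-equivalent states of which exactly one accepts $y$.

This notion is used only in the analysis. The learner need not recognize informative rounds.

**Lemma 5 (Number of Informative Rounds).** *The expected number of informative rounds is at most $3nBh$.*

*Proof.* Let $\Pi$ be the sum of three numbers: the number of states reached by anchors, the size of $S$, and the number of $Z$-equivalence classes. It never decreases, and $1\le\Pi\le3n$ while the attempt is sound.

In an informative round, designate the head coin if case 1 or 2 holds, and the tail coin otherwise. Suppose that the designated coin succeeds, and that the round ends sound and without aborting. We claim that $\Pi$ increases.

In case 1, the new anchor reaches a new state. In case 2, soundness gives $\mathrm{row}(x)=\mathrm{row}(a)$. Closing then changes nothing and $[x]=[a]$, so the test finds a difference and Lemma 2 applies. In case 3, the new probe splits a class.

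Hence at most $3n-1$ designated coins succeed in such rounds. At most one more succeeds in a round that aborts or loses soundness. Whether a round is informative, and which coin is designated, are determined before its coins are tossed. The expected number of successes is therefore $p$ times the expected number of informative rounds. The latter is at most $3n/p=3nBh$. □

### 5.3 Counterexamples Explained by the Table

We use the Golden–Thompson inequality [6]: real symmetric matrices $U,V$ satisfy $\operatorname{Tr}e^{U+V}\le\operatorname{Tr}(e^Ue^V)$. The Frobenius norm is written $\|\cdot\|_F$.

**Lemma 6 (Spectral Bound).** *If an attempt completes $T$ rounds, every real matrix $C$ with $d$ rows satisfies*
$$\sum_{t=1}^T\chi_t\operatorname{Tr}(C^{\mathsf T}Y_tC)\le\theta\sum_{t=1}^T\|Y_tC\|_F^2+\frac{\ln(2d)}{\theta}\|C\|_F^2.$$

*Proof.* Let $\Gamma_t$ be the matrix after round $t$. Since $\|\theta Y_t\|\le1/16$, we always have $\|\Gamma\|\le T$. As $T\ge m$,
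$$\|W-e^\Gamma\|\le\sum_{i>6T}(eT/i)^i\le2^{-6T}\le\frac1{2mT}.$$
By Lines 3 and 4, $\chi_t$ times the score of $w_t$ is at most zero. The graph of $w_t$ has at most $m$ edges, so $\chi_t\operatorname{Tr}(e^{\Gamma_{t-1}}Y_t)\le1/T$.

The inequality $e^{u-u^2}\le1+u$ holds for $|u|\le1/2$. Applied to eigenvalues, it gives $\exp(\theta\chi_tY_t-\theta^2Y_t^2)\preceq I+\theta\chi_tY_t$. By Golden–Thompson,
$$\operatorname{Tr}e^{\Gamma_t}\le\operatorname{Tr}\big(e^{\Gamma_{t-1}}(I+\theta\chi_tY_t)\big)\le\operatorname{Tr}e^{\Gamma_{t-1}}+\theta/T.$$
Thus $\operatorname{Tr}e^{\Gamma_T}\le2d$, and so $\Gamma_T\preceq\ln(2d)I$. It follows that $\operatorname{Tr}(C^{\mathsf T}\Gamma_TC)\le\ln(2d)\|C\|_F^2$. Expanding $\Gamma_T$ and dividing by $\theta$ gives the claim. □

Define the *gain* of round $t$ as $\xi_t=\chi_t\big(f(w_t)-\frac1{2b}\big)$. When $b=1$, every gain equals $1/2$.

**Lemma 7 (Total Gain).** *Let $m\ge n$. Suppose that an attempt completes $T$ rounds and is still sound. If $J$ of its rounds are informative or dirty, then $\sum_t\xi_t\le T/(8b)+J$.*

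*Proof.* For a state $q$, let $g(q,y)=1-\frac1{2b}$ if $q$ accepts $y$, and $g(q,y)=-\frac1{2b}$ otherwise. Let $\mathbf 1_q\in\mathbb R^Q$ be the unit vector of $q$, and fix any unit vector $\mathbf u\in\mathbb R^Q$. Using the final sets of the attempt, define the rows of $C$ as follows.

| Coordinate | Row of $C$ |
|---|---|
| Head pair $(x,\bot)$ | $\sqrt\omega\,\mathbf 1_{q(x)}$ |
| Tail pair $(y,\bot)$ | $(g(q,y))_{q\in Q}/\sqrt\omega$ |
| Head pair $(x,a)$, where $a$ is the earliest anchor with $q(a)=q(x)$ | $\sqrt\omega\,\mathbf u$ |
| Tail pair $(y,s)$ | $g(q(s),y)\,\mathbf u/\sqrt\omega$ |
| Any other coordinate | $0$ |

Each $x$ contributes at most $2\omega$ to $\|C\|_F^2$. Each $y$ contributes at most $(n+m)/\omega\le2\omega$. By (1), $\|C\|_F^2\le8\omega\ell K$.

Row $i$ of $Y_tC$ is the sum of the rows of $C$ at the neighbors of $i$. For a short counterexample, this gives $\|Y_tC\|_F^2\le n/\omega+\omega$. For a long one, at most $m$ head pairs occur and each has one neighbor, which contributes at most $m/\omega$ in total. At most one of these head pairs has a nonzero row in $C$, so the tail pairs contribute at most $\omega$. In both cases $\|Y_tC\|_F^2\le2\omega$.

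Let $\gamma_t=\frac12\operatorname{Tr}(C^{\mathsf T}Y_tC)$. This is the sum, over the edges, of the inner product of the rows at the two ends. Lemma 6 and the choice of $B$ give
$$\sum_t\chi_t\gamma_t\le\theta\omega T+\frac{4\omega\ell K\ln(2d)}\theta=\frac T{16b}+64b\omega^2\ell K\ln(2d)\le\frac T{8b}.\tag{4}$$

We next compare $\gamma_t$ with $f(w_t)-\frac1{2b}$. If $w_t=xy$ is short, then $\gamma_t=g(q(x),y)$, and the two are equal.

Now let $w_t=xzy$ be long, in a round that is neither informative nor dirty. Since case 1 of Definition 5 fails, the earliest anchor $a$ with $q(a)=q(x)$ is already present. The attempt is sound and the round is not dirty, so the rows of $a$ and $x$ are both correct. Hence $a\in A(x)$. With $s=[a]\circ z$, we obtain $\gamma_t=g(q(s),y)$. Since case 2 fails, $q(s)$ and $q(xz)$ are $Z$-equivalent. Since case 3 fails, they agree on $y$. So again $\gamma_t=f(w_t)-\frac1{2b}$.

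In the remaining $J$ rounds, $\gamma_t$ is zero or a value of $g$. Both quantities then lie in $[-\frac1{2b},1-\frac1{2b}]$ and differ by at most $1$. Together with (4), this proves the lemma. □

### 5.4 Termination and Query Complexity

**Lemma 8 (Success of an Attempt).** *If $m\ge4096\,bn$ and $h\ge3\lambda$, the attempt returns an approved hypothesis with probability at least $1/2$.*

*Proof.* Put $\xi_t=1/(2b)$ for each $t\le T$ for which there is no counterexample, and let $J$ count the informative or dirty rounds. We bound the probabilities of four events.

*(a) Soundness is lost.* By Lemma 4, this has probability at most $1/9$.

*(b) More than $m$ coins succeed.* The expected number of successes is at most $2pT=m/8$. By Markov's inequality, the probability is at most $1/8$.

*(c) $J\ge T/(8b)$.* Lemmas 4 and 5 give $\mathbb E J\le4nBh$. Since $T=Bmh/16$, the probability is at most $512\,bn/m\le1/8$.

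*(d) $\sum_t\xi_t<T/(4b)$.* Condition on the history up to and including the $t$th reply. An accepted non-rule gives $\xi_t=1/(2b)$. For a list, $w_t$ is a rule with probability at least $1/b$. So $\xi_t$ has conditional mean at least $1/(2b)$ and conditional variance at most $1/4$. The centered gains are martingale differences, and their sum has variance at most $T/4$. Chebyshev's inequality bounds the probability by $4b^2/T\le1/256$.

These probabilities sum to less than $1/2$. Suppose that none of the events occurs. Then $|S|\le n\le m$ throughout, and the attempt does not abort. If it completed $T$ rounds, Lemma 7 would give $\sum_t\xi_t<T/(4b)$, which is event (d). It must therefore end with approval. □

The full learner is given $L$, $N$, and $b$, and works in *levels* $j=8,9,\ldots$. Level $j$ considers every pair of powers of two with $m\ge16$, $h\ge1$, and $m^2h=2^j$. For each pair it runs $\rho$ attempts, where $\rho$ is an absolute constant fixed below. It also runs $\rho$ attempts that answer all their own membership queries with $0$. The first approved hypothesis is minimized and returned.

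**Theorem 1 (Termination and Complexity).** *Let $\lambda_*=(N+1)\sqrt{\min(\eta,|\Phi|)+1}$ and*
$$\Psi=b^4\ell n^2\lambda_*\log^2(b\ell n\lambda_*).$$
*With any teacher of Definition 2, the learner obtains approval with probability one. It makes $O(\Psi)$ expected queries, and its expected running time is polynomial in $b,\ell,n,\lambda_*$.*

*Proof.* Answering every membership query with $0$ amounts to a teacher whose uncertain set is $\Phi$. So Lemma 8 applies, with $\lambda_*$ in place of $\lambda$, to one of the two kinds of attempts.

Let $m_0$ and $h_0$ be the least powers of two with $m_0\ge4096\,bn$ and $h_0\ge3\lambda_*$. Put $2^{j_0}=m_0^2h_0=O(b^2n^2\lambda_*)$. Every level $j\ge j_0$ contains the pair $(m_0,2^{j-j_0}h_0)$. Whatever happened earlier, such a level fails with probability at most $2^{-\rho}$. Level $j_0+i$ is thus entered with probability at most $2^{-\rho i}$.

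Level $j$ has at most $j$ pairs, each with $m\le2^{j/2}$. By the counts in Section 4.4, it makes
$$O\big(b^2\ell\,2^jj(j+\log\ell)+j2^{j/2}\log(N+1)\big)$$
queries. Since $2^{j_0}\ge N+1$, the levels up to $j_0+i$ together make $O(4^i\Psi)$ queries.

By Lemma 3, there is an absolute constant $c\ge2$ such that level $j$, including minimization, takes time $O(\rho(2^jb\ell N)^c)$. Take $\rho=\lceil c\rceil+1$. The expected number of queries and the expected time are then bounded by convergent geometric series, with the stated sums. □

### 5.5 Correctness and Minimality

**Theorem 2 (Correctness and Minimality with Square-Root Overhead).** *Assume the input properties, and let the teacher consist of the mapper and an exact equivalence oracle. Without knowing $n$ or $\eta$, the learner terminates with probability one and outputs the minimal DFA of $\Phi$. The expected total number of membership queries, equivalence queries, and access requests made by the mapper is*
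$$O\Big(\ell n^2N\sqrt{\mu+1}\,\log^2\big(\ell nN(\mu+2)\big)\Big),\qquad\mu=\min(\eta,|\Phi|).$$
*The expected running time of the learner is polynomial in $\ell,n,N,\mu$.*

*Proof.* By Lemma 1, Theorem 1 applies with $b=1$. The approved hypothesis accepts exactly $\Phi$, so minimizing it gives the minimal DFA. The mapper makes at most one access request per membership query. □

*Remark 1 (Infinite Languages).* Let $\Phi$ be any regular language, and let $N$ bound the lengths of the uncertain words and of the counterexamples. Omit the length counter in Lemma 3 and allow arbitrary DFAs as hypotheses. The proof of Theorem 1 then applies unchanged, with $\eta$ in place of $\min(\eta,|\Phi|)$. The square-root bound therefore holds for DFA learning with malicious membership queries in general, with errors in both directions, provided that the set of possible errors is fixed in advance.

### 5.6 Reducing the Number of Membership Queries

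Only the queries for the rows of $\mathit{Pre}$ depend on $h$, and their only purpose is to keep the hypothesis DFA small. The pattern list, which the mapper already stores, can serve that purpose instead.

**Theorem 3 (Membership Queries Independent of Uncertainty).** *In the setting of Theorem 2, suppose that the learner is given $P_\phi$ and a bound $\bar\eta\ge\eta$. Put $\bar\lambda=(N+1)\sqrt{\bar\eta+1}$. The minimal DFA of $\Phi$ can be learned with*
$$O(\ell n^2+n\log(N+1))$$
*expected membership queries and $O(\ell n^2\bar\lambda\log(\ell n\bar\lambda))$ expected equivalence queries. The expected time is polynomial in $\ell,n,\bar\lambda,|P_\phi|$.*

*Proof.* Set $A(x)=A$ for all $x$, and do not query the rows of $\mathit{Pre}$. As the hypothesis, submit the prefix-tree DFA of the patterns in $P_\phi$ with positive score.

Since $\Phi\subseteq P_\phi$, every counterexample lies in $P_\phi$. So $\chi_t$ times its score is still at most zero, and Lemma 6 holds. Lemma 7 used only two facts about $A(x)$: it has at most $m$ elements, and it contains a particular anchor. Both remain true. Hence Lemma 8 holds, while an attempt makes only the membership queries counted in (2).

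Fix a power of two $h\in[3\bar\lambda,6\bar\lambda)$, and run $\rho$ attempts for each $m=16,32,\ldots$. Once $m\ge4096n$, each value of $m$ fails with probability at most $2^{-\rho}$. Doubling $m$ multiplies (2), (3), and the time bound by at most a constant. For a large enough constant $\rho$, the expected costs are within a constant factor of those at $m=\Theta(n)$. □

## 6 EQUIVALENCE ORACLE: LEARNING FROM RANDOM TESTS

An exact oracle may need the decisions on all requests. Random testing is cheaper, but a permitted request does not reveal which of its patterns is a rule. This is why Definition 2 allows lists. With them, the standard simulation of equivalence queries by sampling [1] applies. We say that a hypothesis permits a request if it accepts a pattern that matches the request.

**Theorem 4 (Total Number of Access Requests).** *Suppose that every request is matched by at most $b$ patterns, and let $\eta$ be the size of the set $X$ in Lemma 1. The input properties need not hold. Let $\mathcal D$ be a distribution on requests from which we can sample, and let $0<\varepsilon,\delta<1/2$. With $\Psi$ as in Theorem 1, there is a procedure that makes*
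$$O\big(\varepsilon^{-1}\Psi\log(\Psi/\delta)\big)$$
*expected access requests in total. With probability at least $1-\delta$, its output agrees with the system on all but an $\varepsilon$ fraction of requests under $\mathcal D$.*

*Proof.* Run the learner with the mapper. To answer the $i$th equivalence query, submit $\lceil\varepsilon^{-1}\ln(2i^2/\delta)\rceil$ fresh requests from $\mathcal D$ to the system. Approve if the hypothesis agrees with all the decisions. Otherwise, take a request on which it errs.

If that request is denied, return a matching pattern that the hypothesis accepts. This pattern is a non-rule. If the request is permitted, return all its matching patterns. The hypothesis rejects all of them, and one of them is a rule. Thus Definition 2 is satisfied.

The $i$th query approves a hypothesis of error above $\varepsilon$ with probability at most $\delta/(2i^2)$. These probabilities sum to less than $\delta$.

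A run with $I$ queries makes $O(\varepsilon^{-1}I\log(I/\delta))$ access requests. By the proof of Theorem 1, level $j_0+i$ is entered with probability at most $8^{-i}$, and $I=O(4^i\Psi)$ at its end. Summing over $i$ gives the bound. □

## 7 LOWER BOUNDS: LIMITS OF EFFICIENT LEARNERS

With unlimited computation, the halving algorithm [14] needs only $O(\ell n\log(n+1))$ equivalence queries. A lower bound that grows with $\eta$ must therefore restrict the learner's running time.

### 7.1 Hardness Assumptions

*Definition 6 (Local Problem).* A local problem consists of a constant *locality* $r\ge1$, finite sets $\Xi$ and $\Delta$, and a predicate on $\Xi^r\times\Delta$. For a size $k$, regard $V=\{1,\ldots,k\}^r\times\Delta$ as a set of words. A secret $\tau\in\Xi^k$ defines the set $\Phi_\tau$ of words $i_1\cdots i_rc$ for which the predicate holds at $(\tau_{i_1},\ldots,\tau_{i_r},c)$.

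The problem has *stretch* $\kappa$ if there are two distributions on lists of $\lfloor k^\kappa\rfloor$ labeled words of $V$ with the following properties.

- In a *planted* list, the labels indicate membership in some $\Phi_\tau$.
- In a *random* list, the labels are fair coins, independent of each other and of the words.
- No probabilistic polynomial-time algorithm distinguishes the two with advantage at least $1/2$ for all large $k$.

The assumption that local pseudorandom generators of every polynomial stretch exist [9] gives local problems of arbitrarily large stretch. The XOR-MAJ conjecture of Applebaum and Lovett [3], as stated in [9], gives stretch $r/42$ for arbitrarily large $r$. To approach $r/2$, we use the following assumption.

*Assumption 1 (Sparse Equations with Bounded Noise).* For every $\alpha<1/2$ and infinitely many $r$, there are a constant modulus $\nu\ge2$ and a noise distribution on the integers of absolute value below $\nu/8$ with the following property. For a uniform $\tau\in\mathbb Z_\nu^k$, consider $\lfloor k^{\alpha r}\rfloor$ samples
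$$(i_1,\ldots,i_r,\ \tau_{i_1}+\cdots+\tau_{i_r}+\text{noise}),$$
each with random distinct indices and fresh noise. These are indistinguishable, in the sense of Definition 6, from samples whose last entry is uniform.

This is a constant-modulus form of sparse learning with errors [13]. Bangachev et al. [4] give evidence, from low-degree tests, for a threshold near $k^{r/2}$ samples for sparse noisy equations. We do not know how to derive this form from standard learning with errors.

Assumption 1 yields local problems of stretch $\alpha r$. Label each sample with a fair bit, and add $\lfloor\nu/2\rfloor$ times that bit to its last entry. In the planted case, the noise bound ensures that the word and the secret determine the bit. In the uniform case, the bit is independent of the word.

### 7.2 Optimality of the Exponent

An *efficient learner* receives $L$, $N$, and $P_\phi$, and otherwise sees only the answers of the mapper and of an arbitrary exact oracle. On every instance with the input properties, it must output a correct DFA in expected time polynomial in $\ell,n,N,\eta,|P_\phi|$.

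**Theorem 5 (Conditional Lower Bounds).** *Let $c$ and $\beta$ be nonnegative constants.*

1. *Let $\alpha>\beta$, and suppose that there are local problems of stretch $\alpha r$ with arbitrarily large locality $r$. Then no efficient learner makes at most $(\ell nN)^c(\eta+1)^\beta$ expected equivalence queries on all instances. Under Assumption 1, this holds for every $\beta<1/2$.*
2. *Let $\beta<1$, and suppose that there are local problems of arbitrarily large stretch. Then no deterministic efficient learner makes at most $(\ell nN)^c(\eta+1)^\beta$ expected queries in total on all instances.*

*Proof.* We turn a learner into a distinguisher.

*The instances.* Fix a local problem, a secret $\tau$, and a set $X\subseteq V\setminus\Phi_\tau$. The labels are $1,\ldots,k$, the elements of $\Delta$, and a new label $\#$. Let $N=r+1$ and $\Phi=\Phi_\tau\cup\{\#\}$. A DFA need only remember the secret symbols of the indices it has read. Hence $n=O(1)$ and $\ell=O(k)$.

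The system graph is a disjoint union of components. Each has one resource, and its other vertices are users. For every $w\in V\cup\{\#\}$, one component is a single path labeled $w$ that ends at the resource. For every $w\in X$, there are $100|V|$ further components. Each consists of such a path together with an edge labeled $\#$ from its first vertex to the resource.

The single paths establish the input properties, and the uncertain set is exactly $X$. The list $P_\phi$ consists of $\#$ and the nonempty suffixes of words in $V$. It has size $O(k^r)$ and does not depend on $\tau$ or $X$. With probability at least $0.99$, the mapper never selects the single path of a word in $X$.

*The distinguisher.* Given a labeled list, simulate the learner up to limits on its queries and time, which are specified below. If a queried word was returned earlier as a counterexample, answer with its label. Otherwise answer $1$ exactly on $V\cup\{\#\}$.

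Check each hypothesis, including the final output, on the next $k$ unused entries of the list. If it agrees with all their labels, report "planted". Otherwise return a word on which it disagrees. Report "random" if a limit is reached or the final output fails its check.

On a random list, each check is passed with probability $2^{-k}$, so "planted" is reported with probability $o(1)$. On a fixed planted list, all returned words are true counterexamples. They agree with the replies of some exact oracle until the simulation stops. A correct DFA always passes its check.

*Part 1.* Choose $r$ with $\alpha r\ge c+\beta r+2$, and take $X=V\setminus\Phi_\tau$. The expected number of equivalence queries is $O(k^{c+\beta r})$, and the expected time is polynomial in $k$. Set the limits at ten times these bounds. For large $k$, the list is long enough.

By Markov's inequality, the real learner finishes within both limits with probability at least $0.8$. With probability at least $0.79$, the mapper also answers as simulated. The distinguisher then reports "planted", which contradicts Definition 6.

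*Part 2.* Put $I=\lceil k^{(c+1)/(1-\beta)}\rceil$, and choose a problem of stretch at least $(c+1)/(1-\beta)+2$. Limit the simulation to $I$ queries, and to twice the learner's time bound for $\eta=I$.

On a fixed planted list, the simulation is deterministic. Let $X$ be the set of words of $V\setminus\Phi_\tau$ on which it makes membership queries. Then $\eta\le I$. On the instance with this $X$, the real execution follows the simulation with probability at least $0.99$.

The expected number of queries on that instance is $O(k^cI^\beta)=O(I/k)$. For large $k$, the simulation therefore cannot have reached the query limit. By the same reasoning, it cannot have reached the time limit. So it reports "planted" on every planted list, which again contradicts Definition 6. □

The learner of [12] is deterministic once the teacher's answers are given. Under the assumption of Part 2, a sharper analysis of that learner could not lower its exponent of $\eta$.

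## 8 CONCLUSION

We showed that the correct minimal DFA of a ReBAC policy can be learned, under the assumptions of [12], with a query overhead of about $\sqrt\eta$ in place of $\eta$. Given the pattern list and a bound on $\eta$, the uncertainty adds only a constant factor to the Rivest–Schapire bound on membership queries. The same learner supports approximate learning from random tests. These upper bounds need no hardness assumption. The optimality of the exponent is conditional on Assumption 1 and applies to learners that do not inspect the system graph.

Our results are asymptotic. The constants are large, the intermediate hypotheses can be much larger than the target, and we have not evaluated an implementation. Natural next steps are to reduce the local computation, to lower the dependence on $b$ in Theorem 4, and to handle rules that require several patterns at once.
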